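# Private Testing of Distributions via Pooled Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

A statistical test that is run on personal data should use few samples and reveal little about any one of them. Aliakbarpour, Diakonikolas, Kane and Rubinfeld gave sample-efficient differentially private testers for two problems: (1) closeness of two distributions with unequal sample sizes, and (2) independence of two random variables. We give a short proof of both results with a single chi-square type statistic whose denominator is computed from the pooled data. One deterministic inequality, about deleting a sample, controls both the sensitivity and the variance of this statistic. The proof also removes the logarithmic factors from the bound for independence.

## 1 Introduction

In *distribution testing*, an algorithm sees samples from unknown discrete distributions and must decide whether they have a given property or are far from having it. When the samples describe individuals, we also ask the decision to be *differentially private*. The usual way to achieve this is to add noise to a test statistic, in proportion to the largest effect that one sample can have on it.

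This recipe is hard to combine with *flattening* [DK16], the technique behind the optimal non-private testers for independence and for closeness with unequal sample sizes. Flattening sets some samples aside and uses them to reduce the weight of heavy domain elements. On a worst-case input, one such sample can change the weight of a great many others.

Aliakbarpour, Diakonikolas, Kane and Rubinfeld [ADKR19] overcame this by averaging the statistic over all permutations of the input. For each problem, they verify two moment conditions and bound the sensitivity of the average by a case analysis. For independence, their sensitivity bound holds only on typical inputs. They therefore add a randomized repair of atypical inputs, which they analyze with a coupling. We show that a different choice of weights makes all of these steps unnecessary.

**Our Contributions.** We prove the main results of [ADKR19], their Theorems 3.6 and 3.7, in a slightly stronger form. Below, $\epsilon$ is the distance parameter and $\xi$ is the privacy parameter.

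*Closeness with Unequal Sample Sizes:* For distributions over $[n]$ and any $k\ge1$, it suffices to have $s$ samples from one distribution and $s+k$ from the other, where
$$s=O\left(\frac{n}{\epsilon^2\sqrt{\min(n,k)}}+\frac{\sqrt n}{\epsilon\sqrt\xi}+\frac1{\epsilon^2\xi}\right).\tag{1}$$
This is the bound of [ADKR19], without their lower bound on $k$.

*Independence:* For a distribution over $[n]\times[m]$ with $m\le n$, it suffices to have
$$O\left(\frac{n^{2/3}m^{1/3}}{\epsilon^{4/3}}+\frac{\sqrt{nm}}{\epsilon^2}+\frac{\sqrt{nm}}{\epsilon\sqrt\xi}+\frac1{\epsilon^2\xi}\right)\tag{2}$$
samples. In [ADKR19], the last two terms carry extra factors of $\sqrt{\log n}$ and $\log n$.

Both testers add Laplace noise to the statistic
$$Z=\sum_z\frac{(X_z-Y_z)^2-X_z-Y_z}{N_z+\lambda R_zC_z}.$$
Here $X_z$ and $Y_z$ count the test samples in cell $z$ from the two distributions being compared. The numbers $N_z$, $R_z$ and $C_z$ count *all* samples in that cell, its row and its column, and $\lambda\ge0$ is a parameter.

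The point is that the test samples are counted in their own denominator. A row with $R$ samples contributes at most $R$ to the statistic in absolute value. Deleting one of these samples changes the row count by a fraction $1/R$, so the effect on the row is $O(1)$ on every input. Columns and cells behave in the same way. The precise form of this observation gives privacy when we take its $\ell_\infty$-norm, and a variance bound when we take its $\ell_2$-norm. The proof uses no Poissonization, permutation averaging or repair of inputs.

The authors of [ADKR19] derive their two results from a general theorem about the averaged statistic, their Theorem 3.3. We do not need that theorem. For completeness, Appendix E gives a short proof of it that drops one of its two hypotheses.

**Related Work** The case $\lambda=0$, $N_z=X_z+Y_z$ of our statistic is the closeness statistic of [CDVV14]. Its constant sensitivity was used for private testing in [ADR18, ASZ18]. A pooled denominator also appears in one component of the non-private tester of [BV15] for unequal sample sizes. Testing independence by comparing with the product of the marginals goes back to [BFF+01].

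Weighting a cell by a product of marginal counts, and analyzing the weights through inverse moments, is the idea of [DK16]. In [ADKR19], cell counts are added to this product. Our denominator has the same shape as theirs, except that they take the counts from held-out samples. A recent non-private Hellinger tester also uses weights built from estimated marginals [Sve26].

Another statistic with constant sensitivity was introduced in [DGK+21], and its analysis was simplified in [CS22]. It gives the optimal private closeness tester for equal sample sizes [Zha21]; see also [Kim26]. Applied directly to independence, it costs $(nm)^{2/3}/\epsilon^{4/3}$ in the first term, and the independence tester of [DGK+21] again relies on flattening.

Two steps of our variance bound have precedents. Excess collisions are charged to the size of the statistic in [DGK+21]. The Efron–Stein inequality is applied to deletions from a permutation-averaged statistic in the replicable tester of [DGK+25]. What we add is the fully pooled denominator and the deletion inequality for it.

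## 2 Preliminaries

**Notation:** We work over the domain $[n]\times[m]$, of size $d=nm$, and call its elements *cells*. The cell $(x,y)$ lies in row $x$ and column $y$. The domain $[n]$ is the case $m=1$. Throughout, $0<\epsilon\le2$ and $\xi>0$. The Laplace distribution $\mathbf{Lap}(b)$ has mean $0$, mean absolute value $b$ and variance $2b^2$.

**Distribution Testing:** A *closeness tester* for $p$ and $q$ satisfies each of the following with probability at least $0.9$.

- **Completeness case:** It accepts if $p=q$.
- **Soundness case:** It rejects if $\|p-q\|_1\ge\epsilon$.

With the same probability, an *independence tester* accepts a product distribution and rejects a distribution whose $\ell_1$-distance from every product distribution is at least $\epsilon$.

**Privacy:** An algorithm is *$\xi$-private* if replacing one input sample changes the probability of any output event by a factor of at most $e^\xi$. The *sensitivity* of a function is the largest change in its value under such a replacement. If $f$ has sensitivity at most $\Delta$, then $f+\mathbf{Lap}(\Delta/\xi)$ is $\xi$-private, and so is any function of it [DMNS06].

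**Two Standard Inequalities:** Let $Z$ be a bounded function of finitely many independent variables. For each $a$, let $Z^{-a}$ be a bounded function of all the variables except the $a$-th. The Efron–Stein inequality [BLM13, Theorem 3.1] states that
$$\mathbf{Var}[Z]\le\sum_a\mathbf E\big[(Z-Z^{-a})^2\big].\tag{3}$$
Next, let $B\sim\mathbf{Bin}(h,\alpha)$. The identity $\frac{h+1}{j+1}\binom hj=\binom{h+1}{j+1}$ gives
$$\alpha\cdot\mathbf E\left[\frac1{1+B}\right]=\frac{1-(1-\alpha)^{h+1}}{h+1}\le\frac1{h+1}.\tag{4}$$

## 3 General approach for private testing with pooled counts

We first define the statistic and state its two properties. We then give a general tester and apply it to the two problems. All proofs are in Appendices A–D.

### 3.1 Reduction to labeled points

A *point* is a pair $(z_a,\sigma_a)$ consisting of a cell $z_a$ and a label $\sigma_a\in\{-1,0,1\}$. To compare $p$ with $q$, we generate $s+k$ independent points, where $s\ge2$.

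- **Test points** ($1\le a\le s$): The label is a uniformly random sign. The cell is drawn from $p$ if $\sigma_a=1$, and from $q$ if $\sigma_a=-1$.
- **Auxiliary points** ($s<a\le s+k$): The label is $0$, and the cell is drawn from $q$.

The labels are the algorithm's own coins. We require each cell $z_a$ to be computed from $\sigma_a$ and a block of input samples, where the blocks are disjoint and fixed in advance.

### 3.2 A stable statistic

Fix $\lambda\ge0$. Given a list of points, let $N_z$, $R_z$ and $C_z$ be the numbers of points in the cell $z$, in its row and in its column, regardless of their labels. Define
$$D_z=N_z+\lambda R_zC_z,\qquad t_a=\frac{\sigma_a}{D_{z_a}}\sum_{b\ne a:\ z_b=z_a}\sigma_b,\qquad Z=\sum_a t_a.$$
This is the statistic from the introduction, with $X_z$ and $Y_z$ counting the labels $1$ and $-1$ in cell $z$. Empty cells contribute zero. Since $D_z\ge N_z$, we always have $|t_a|\le1$.

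Let $Z^{-a}$ be the statistic of the list with point $a$ deleted, computed with the same $\lambda$.

**Lemma 3.1** (Deleting a point). *For every list of points,*
$$\max_a|Z-Z^{-a}|\le20\qquad\text{and}\qquad\sum_a(Z-Z^{-a})^2\le400\sum_at_a^2.$$

Now let the points be random, as in Section 3.1. We write $\mathbf E_z$ for the expectation when points $1$ and $2$ are placed in cell $z$ and all other points are drawn as usual.

**Lemma 3.2** (Moments). *Let $\delta=(p-q)/2$. Then*
$$\mathbf E[Z]=s(s-1)\sum_z\delta(z)^2\,\mathbf E_z[1/D_z],$$
$$\mathbf{Var}[Z]\le800\,\mathbf E[Z]+400\min\Big(d,\ s^2\sum_zq(z)^2\,\mathbf E_z[1/D_z]\Big).$$

### 3.3 The general private tester

Larger denominators reduce the variance, but they also reduce the mean. The following definition records the balance that we need.

**Definition 3.3** (Flat parameters). *The parameters $(s,k,\lambda)$ are $\beta$-flat for $(p,q)$ if*
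$$\sum_z\mathbf E_z[D_z]\le6d+s\qquad\text{and}\qquad q(z)\,\mathbf E_z[1/D_z]\le\beta\quad\text{for every cell }z.$$

---
**Algorithm 1** A private tester with parameters $(s,k,\lambda)$

1. Generate $s$ test points and $k$ auxiliary points, and compute $Z$.
2. Set $\hat Z\leftarrow Z+\mathbf{Lap}(40/\xi)$ and $\tau\leftarrow\dfrac{s^2\epsilon^2}{16(6d+s)}$.
3. Accept if $\hat Z\le\tau$, and reject otherwise.
---

**Theorem 3.4.** *Algorithm 1 is $\xi$-private on every input. There is an absolute constant $c$ such that it is a closeness tester for $p$ and $q$ whenever its parameters are $\beta$-flat and*
$$s\ge c\left(\frac{d\sqrt\beta}{\epsilon^2}+\frac{\sqrt d}{\epsilon^2}+\frac{\sqrt d}{\epsilon\sqrt\xi}+\frac1{\epsilon^2\xi}\right).\tag{5}$$

**Remark 3.5** (Running time). The algorithm needs only the counts of the occupied cells, rows and columns. By sorting, it runs in time nearly linear in the number of samples.

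### 3.4 Applications

It remains to choose flat parameters for each problem. For closeness we take $\lambda=0$ and use the surplus samples as auxiliary points. For independence we take $\lambda>0$ and use no auxiliary points.

**Theorem 3.6.** *For every $k\ge1$, there is a $\xi$-private closeness tester over $[n]$ that uses $s$ samples from $p$ and at most $s+k$ samples from $q$, with $s$ as in (1).*

**Theorem 3.7.** *For $m\le n$, there is a $\xi$-private independence tester over $[n]\times[m]$ whose sample complexity is given by (2).*

In [ADKR19], the larger sample in Theorem 3.6 comes from $p$; this is only a change of names. The convention $m\le n$ is the one adopted in their Appendix C.

## A Proof of Theorem 3.4

**Privacy:** Fix the labels. Replacing one input sample changes at most one point, say point $a$. The two resulting lists have the same $Z^{-a}$, so by Lemma 3.1 their statistics differ by at most $40$. The output is therefore $\xi$-private for each choice of labels. The labels are independent of the input, so averaging over them preserves this guarantee.

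**Completeness Case:** If $p=q$, then $\mathbf E[Z]=0$ by Lemma 3.2.

**Soundness Case:** If $\|p-q\|_1\ge\epsilon$, then Lemma 3.2, Jensen's inequality and the Cauchy–Schwarz inequality give
$$\mathbf E[Z]\ge\frac{s^2}2\sum_z\frac{\delta(z)^2}{\mathbf E_z[D_z]}\ge\frac{s^2}{2}\cdot\frac{\|\delta\|_1^2}{\sum_z\mathbf E_z[D_z]}\ge\frac{s^2\epsilon^2}{8(6d+s)}=2\tau.$$

In both cases, an error requires $|\hat Z-\mathbf E[Z]|\ge\max(\tau,\mathbf E[Z]/2)$. By Chebyshev's inequality, Lemma 3.2 and flatness, this has probability at most
$$\frac{1600}{\tau}+\frac{400\min(d,s^2\beta)}{\tau^2}+\frac{3200}{\xi^2\tau^2}.\tag{6}$$
Take $c\ge4$ and apply (5).

- If $s\le d$, then $112\,\tau\ge s^2\epsilon^2/d\ge c\max(1,\ s\sqrt\beta,\ 1/\xi)$.
- If $s>d$, then $112\,\tau\ge s\epsilon^2\ge c\max(1,\ \sqrt d,\ 1/\xi)$.

Hence (6) is $O(1/c)$, which is at most $0.1$ for a large enough constant $c$. $\square$

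## B Testing Closeness with Unequal Sample Sizes

**Proof of Theorem 3.6:** By ignoring surplus samples, we may assume that $k\le n$. Take $m=1$ and $\lambda=0$. Test point $a$ uses the $a$-th sample from $p$ or the $a$-th sample from $q$, according to its label. The last $k$ samples from $q$ give the auxiliary points.

Under $\mathbf E_z$, the denominator $D_z$ is $2$ plus the number of the other $s-2+k$ points that lie in $z$. Therefore
$$\sum_z\mathbf E_z[D_z]=2n+(s-2+k)\le6n+s.$$
The number of auxiliary points in $z$ has distribution $\mathbf{Bin}(k,q(z))$, so (4) gives $q(z)\,\mathbf E_z[1/D_z]\le1/k$.

The parameters are thus $(1/k)$-flat. The first term of (5) becomes $n/(\epsilon^2\sqrt k)$, which is at least the second term. Theorem 3.4 now gives (1). $\square$

## C Testing Independence

**Proof of Theorem 3.7:** Let $p_1$ and $p_2$ be the marginals of $p$, and let $q=p_1\times p_2$. If $p$ is a product distribution, then $p=q$. If $p$ is at distance at least $\epsilon$ from every product distribution, then $\|p-q\|_1\ge\epsilon$. So it suffices to test closeness of $p$ and $q$.

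Let $s$ be the smallest even integer that is at least $c'$ times the sum in (2), where $c'\ge4$ is a large constant. Set
$$k=0,\qquad\lambda=\frac{nm}{(n+s)(m+s)}.$$
Draw $2s$ samples, and give each test point its own two samples $(x,y)$ and $(x',y')$. Its cell is $(x,y)$ if its label is $1$, and $(x,y')$ otherwise. In either case, its row has distribution $p_1$ and its column has distribution $p_2$.

Let $\tilde N_z$, $\tilde R_x$ and $\tilde C_y$ be the cell, row and column counts of the points $3,\dots,s$. Under $\mathbf E_z$ with $z=(x,y)$,
$$D_z=2+\tilde N_z+\lambda(2+\tilde R_x)(2+\tilde C_y).$$
Each of the three families of counts sums to $s-2$. Hence
$$\sum_z\mathbf E_z[D_z]=2nm+(s-2)+\lambda(2n+s-2)(2m+s-2)\le6nm+s.$$

For the second flatness condition, divide the points $3,\dots,s$ into two halves. Let $A$ count the points of the first half in row $x$, and let $B$ count the points of the second half in column $y$. Then $A\sim\mathbf{Bin}(s/2-1,p_1(x))$ and $B\sim\mathbf{Bin}(s/2-1,p_2(y))$ are independent, and $D_z\ge\lambda(1+A)(1+B)$. Applying (4) twice gives
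$$q(z)\,\mathbf E_z[1/D_z]\le\frac4{\lambda s^2}=4\left(\frac1n+\frac1s\right)\left(\frac1m+\frac1s\right)=:\beta.$$

Since $s\ge\sqrt{nm}\ge m$, we have $\beta\le8/(nm)+8/(ms)$. By the choice of $s$,
$$\frac{d\sqrt\beta}{\epsilon^2}\le\frac{3\sqrt{nm}}{\epsilon^2}+\frac{3n\sqrt m}{\epsilon^2\sqrt s}\le\frac{3s}{c'}+\frac{3s}{(c')^{3/2}}.$$
The other three terms of (5) sum to at most $s/c'$. So (5) holds when $c'$ is large enough, and Theorem 3.4 applies. $\square$

## D Proofs of the Lemmas

### D.1 Proof of Lemma 3.1

Fix $a$, and mark quantities computed after deleting point $a$ with a prime. Let $Z_z=\sum_{b:\,z_b=z}t_b$ be the contribution of cell $z$. If $N'_z=0$, then $N_z\le1$ and $Z_z=Z'_z=0$.

Consider any other cell. Each of $N_z$, $R_z$ and $C_z$ drops by at most one and stays positive, so it drops by at most half. Hence $D_z\le4D'_z$. We also have
$$0\le\frac{D_z-D'_z}{D_z}\le\frac{N_z-N'_z}{N_z}+\frac{R_z-R'_z}{R_z}+\frac{C_z-C'_z}{C_z}.\tag{7}$$
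This follows from $R_zC_z-R'_zC'_z\le(R_z-R'_z)C_z+R_z(C_z-C'_z)$ and $D_z\ge\max(N_z,\lambda R_zC_z)$. The three numerators on the right of (7) are the indicators that $z$ equals $z_a$, lies in its row, and lies in its column.

The quantity $D_zZ_z$ is the sum of $\sigma_b\sigma_{b'}$ over ordered pairs of distinct points in $z$. Removing the pairs that contain $a$ gives $D'_zZ'_z=D_z\big(Z_z-2t_a\mathbf 1[z=z_a]\big)$. Equivalently,
$$Z'_z-Z_z=\frac{D_z}{D'_z}\left(\frac{D_z-D'_z}{D_z}\,Z_z-2t_a\mathbf 1[z=z_a]\right).$$
Sum over $z$, using $D_z\le4D'_z$, inequality (7), and $|Z_z|\le\sum_{b:\,z_b=z}|t_b|$. This yields
$$|Z-Z^{-a}|\le8|t_a|+4\Big(\operatorname*{avg}_{b\in\mathrm{cell}(a)}|t_b|+\operatorname*{avg}_{b\in\mathrm{row}(a)}|t_b|+\operatorname*{avg}_{b\in\mathrm{col}(a)}|t_b|\Big).\tag{8}$$
The averages are over the points of the original list, including $a$, in the cell, row and column of point $a$.

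Now view both sides of (8) as vectors indexed by $a$. Replacing the entries of a vector by their averages over the blocks of a partition increases neither its $\ell_\infty$-norm nor its $\ell_2$-norm. So in both norms, the vector $(Z-Z^{-a})_a$ has norm at most $(8+4\cdot3)\|t\|=20\|t\|$. Since $\|t\|_\infty\le1$, both claims follow. $\square$

### D.2 Proof of Lemma 3.2

For a test point $a$, we have $\mathbf E\big[\sigma_a\mathbf 1[z_a=z]\big]=\delta(z)$ and $\mathbf{Pr}[z_a=z]=q(z)+\delta(z)$. The statistic $Z$ is the sum of $\sigma_a\sigma_b\mathbf 1[z_a=z_b]/D_{z_a}$ over the $s(s-1)$ ordered pairs of distinct test points. The points are independent and the denominators do not depend on the labels, so the formula for $\mathbf E[Z]$ follows.

By (3) and Lemma 3.1, $\mathbf{Var}[Z]\le400\,\mathbf E\big[\sum_at_a^2\big]$. Expanding the squares gives $\sum_at_a^2=V+W$, where
$$V=\sum_{a,b}\frac{\mathbf 1[z_a=z_b]}{D_{z_a}^2},\qquad W=\sum_{a,b,b'}\frac{\sigma_b\sigma_{b'}\,\mathbf 1[z_a=z_b=z_{b'}]}{D_{z_b}^2}.$$
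Both sums run over ordered tuples of distinct test points.

To bound $W$, condition on the cells of all the points. The labels remain independent, and test points in the same cell have the same conditional mean label. So $\sigma_b\sigma_{b'}$ has nonnegative conditional mean whenever $z_b=z_{b'}$. There are at most $D_{z_b}$ choices of $a$ for such a pair. Its coefficient in $W$ is therefore at most $1/D_{z_b}$, which is its coefficient in $Z$. Hence $\mathbf E[W]\le\mathbf E[Z]$.

Each occupied cell contributes at most $N_z^2/D_z^2\le1$ to $V$, so $V\le d$. Also, $D_z\ge2$ under $\mathbf E_z$, and $(q+\delta)^2\le2q^2+2\delta^2$. Therefore
$$\mathbf E[V]=s(s-1)\sum_z\big(q(z)+\delta(z)\big)^2\,\mathbf E_z[1/D_z^2]\le s^2\sum_zq(z)^2\,\mathbf E_z[1/D_z]+\mathbf E[Z].$$
Adding the bounds for $V$ and $W$ proves the lemma. $\square$

## E The Permutation-Averaged Tester

This appendix reproves Theorem 3.3 of [ADKR19]. Nothing above depends on it.

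In that setting, a reduction takes a data set $X$ and uses its own coins to permute the samples and assign them to buckets. It produces a flattening $F$ and count vectors $U$ and $V$ with the following properties.

- $F$ determines distributions $p^{(F)}$ and $q^{(F)}$ on a domain of size $n_F$, with $\|p^{(F)}-q^{(F)}\|_1=\|p-q\|_1$.
- Given $F$, the counts $U_i$ and $V_i$ are independent Poisson variables with means $s\,p^{(F)}(i)$ and $s\,q^{(F)}(i)$.

Let $n'$ be an upper bound on $n_F$, or just on $\mathbf E[n_F]$. Define
$$T=\sum_i\big((U_i-V_i)^2-U_i-V_i\big),\quad G=s^2\|p^{(F)}-q^{(F)}\|_2^2,\quad M=\min\big(\|p^{(F)}\|_2,\|q^{(F)}\|_2\big).$$
The averaged statistic is $\mathbf E[T\mid X]$. Let $\Delta$ be its sensitivity, and put $\hat T=\mathbf E[T\mid X]+\mathbf{Lap}(\Delta/\xi)$.

**Theorem E.1.** *Suppose that $\mathbf{Pr}\big[\mathbf E[G\mid X]\ge4c_0\mathbf E[G]\big]\ge0.9$ for a constant $c_0\in(0,1)$, and that*
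$$s\ge c\left(\frac{n'\sqrt{\mathbf E[M^2]}}{\epsilon^2}+\frac{\sqrt{n'\Delta}}{\epsilon\sqrt\xi}\right)$$
*for a sufficiently large $c=c(c_0)$. Let $g_0=s^2\epsilon^2/n'$. Then the closeness test that rejects exactly when $\hat T>2c_0g_0$ is $\xi$-private and is correct with probability at least $3/4$.*

The hypothesis on $G$ is the first condition in the definition of a proper procedure in [ADKR19]. Their second condition, a fourth-moment bound, is not needed.

**Proof:** Privacy follows from the Laplace mechanism. For independent Poisson variables with means $u$ and $v$, a summand of $T$ has mean $(u-v)^2$ and variance $2(u+v)^2+4(u+v)(u-v)^2$. Thus $\mathbf E[T\mid F]=G$ and $\mathbf{Var}[T\mid F]\le2H^2+4HG$, where
$$H=s\|p^{(F)}+q^{(F)}\|_2\le2sM+\sqrt G.$$
Put $\eta=c_0/30$. Applying the AM–GM inequality twice gives
$$\mathbf E\big[|T-G|\,\big|\,F\big]\le\sqrt2H+2\sqrt{HG}\le\eta G+\frac{3H}\eta\le2\eta G+\frac{6sM}\eta+\frac3{\eta^3}.$$

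The assumption on $s$ gives $s\,\mathbf E[M]\le g_0/c$ and $\Delta/\xi\le g_0/c^2$. It also gives $g_0\ge c^2/4$, because $\mathbf E[M^2]\ge\mathbf E[1/n_F]\ge1/n'$. Let $g=\max(g_0,\mathbf E[G])$. Conditional expectation does not increase the $L^1$-norm, so for large $c$,
$$\mathbf E\big|\hat T-\mathbf E[G\mid X]\big|\le\mathbf E|T-G|+\Delta/\xi\le3\eta g.$$
By Markov's inequality, $|\hat T-\mathbf E[G\mid X]|<2c_0g$ with probability at least $0.95$.

**Completeness Case:** Here $G=0$ and $g=g_0$, so the test accepts with probability at least $0.95$.

**Soundness Case:** The Cauchy–Schwarz inequality gives $\mathbf E[G]\ge s^2\epsilon^2\,\mathbf E[1/n_F]\ge g_0$, so $g=\mathbf E[G]$. With probability at least $0.85$, we have $\hat T>4c_0g-2c_0g\ge2c_0g_0$, and the test rejects. $\square$

## References

[ADKR19] M. Aliakbarpour, I. Diakonikolas, D. Kane, R. Rubinfeld. Private testing of distributions via sample permutations. NeurIPS 2019.

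[ADR18] M. Aliakbarpour, I. Diakonikolas, R. Rubinfeld. Differentially private identity and closeness testing of discrete distributions. arXiv:1707.05497.

[ASZ18] J. Acharya, Z. Sun, H. Zhang. Differentially private testing of identity and closeness of discrete distributions. NeurIPS 2018.

[BFF+01] T. Batu, E. Fischer, L. Fortnow, R. Kumar, R. Rubinfeld, P. White. Testing random variables for independence and identity. FOCS 2001.

[BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[BV15] B. Bhattacharya, G. Valiant. Testing closeness with unequal sized samples. arXiv:1504.04599.

[CDVV14] S.-O. Chan, I. Diakonikolas, G. Valiant, P. Valiant. Optimal algorithms for testing closeness of discrete distributions. SODA 2014.

[CS22] C. Canonne, Y. Sun. Optimal closeness testing of discrete distributions made (complex) simple. arXiv:2204.12640.

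[DGK+21] I. Diakonikolas, T. Gouleakis, D. Kane, J. Peebles, E. Price. Optimal testing of discrete distributions with high probability. STOC 2021.

[DGK+25] I. Diakonikolas, J. Gao, D. Kane, S. Liu, C. Ye. Replicable distribution testing. arXiv:2507.02814.

[DK16] I. Diakonikolas, D. Kane. A new approach for testing properties of discrete distributions. FOCS 2016.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[Kim26] I. Kim. Sharp minimax rates for smooth two-sample testing under central differential privacy. arXiv:2607.23974.

[Sve26] P. Svetlichnyy. Quantum and classical independence testing in Hellinger distance and mutual information. arXiv:2612.33670.

[Zha21] H. Zhang. Statistical inference in the differential privacy model. arXiv:2108.05000.
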